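# Min UnCut, Min 2CNF Deletion, and Directed Cuts: Approximation Ratios Governed by Directed Treewidth and Deletion Distance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give randomized polynomial-time $O(\sqrt{\log t})$-approximation algorithms for the weighted Min 2CNF Deletion, Min UnCut, and Directed Sparsest Cut problems, and a pseudo-approximation with this ratio for Directed Balanced Separator with constant balance. Here $t\ge2$ bounds the directed treewidth of the input digraph, or of the implication graph of the formula. This strengthens the $O(\sqrt{\log n})$ bounds of Agarwal, Charikar, Makarychev and Makarychev.

We also show that, for every $B\ge 2$, Min 2CNF Deletion and Min UnCut have a randomized $O(\sqrt{\log B})$-approximation running in time $2^{k/B}$ times a polynomial. Here $k$ is the least number of variables whose deletion makes the instance satisfiable. Such a trade-off was known with $n$ in place of $k$. Neither result improves the worst-case dependence on $n$.

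**Keywords:** Min UnCut, Min 2CNF Deletion, Directed Balanced Separator, Directed Sparsest Cut, Directed Treewidth

## 1. INTRODUCTION

Agarwal, Charikar, Makarychev and Makarychev [1] obtained the ratio $O(\sqrt{\log n})$ for Min UnCut, Min 2CNF Deletion, Directed Sparsest Cut and, as a pseudo-approximation, Directed Balanced Separator. We show that in all four results the size of the instance can be replaced by the size of its directed separators.

**Definition 1.** *Let $W$ be a set of vertices of a digraph $G$. A vertex set $Y$ halves $W$ if every strong component of $G-Y$ contains at most $|W|/2$ vertices of $W$. The separation number $\kappa(G)$ is the least $\kappa$ such that every $W$ is halved by a set of at most $\kappa$ vertices.*

A set that cannot be halved by fewer than $\kappa$ vertices defines a haven of order $\kappa$. Hence $\kappa(G)$ is at most the directed treewidth of $G$ plus one [10].

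We achieve the ratio $O(\sqrt{\log(\kappa+2)})$, which is constant on instances of bounded directed treewidth. Such instances may contain arbitrary dense acyclic parts, so their underlying graphs need not exclude any minor. For the two constraint satisfaction problems, we also trade running time for accuracy in terms of the deletion distance $k$ to satisfiability.

**Earlier work.** Several refinements of the $O(\sqrt{\log n})$ bound of [1, 4] are known.

- Vertex separators of size $k$ can be pseudo-approximated within $O(\sqrt{\log k})$ in undirected graphs [9] and in digraphs [3]. Our parameter does not depend on the weights or on the size of the optimal cut.
- In undirected $K_h$-minor-free graphs, balanced separators have an $O(\sqrt{\log h})$ pseudo-approximation [11]. Min UnCut on these graphs has a ratio depending only on $h$ [2].
- Unweighted Min 2CNF Deletion is fixed-parameter tractable [17] and has a polynomial kernel [12]. Combining that work with [1] gives ratios polylogarithmic in the optimum. Our weighted problem is already NP-hard for $k=1$ (Remark 2.3).
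- Manurangsi and Trevisan [13] give an $O(r)$-approximation for Min UnCut and Min 2CNF Deletion in time $\exp(n/2^{\Omega(r^2)})\,\mathrm{poly}(n)$. We replace $n$ by $k\le n$ in the exponent.

When $\kappa=n^{\Omega(1)}$, our polynomial-time ratio is still $O(\sqrt{\log n})$. Recent preprints show that this order is nearly tight for the standard relaxation of uniform Sparsest Cut [15], and that every constant ratio for Min UnCut is NP-hard [14].

**Methods.** The main new step concerns implication graphs with small separation number. Their mirror symmetry lets us find a deletion set whose directed distances are controlled by an auxiliary *undirected* graph of small treewidth. We apply the sparse covers of Conroy and Filtser [8] to that graph.

We round a cover by taking a maximum of Gaussian projections, and we do not need the structure theorem of [4]. Maxima of this kind appear in Rothvoss's account of that theorem [19]. Local versions of the theorem appear in [6, 13], and Lipschitz approximations to Gaussian projections in [11]. Other borrowed ideas are credited where they are used.

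In Section 2 we state the results for Min 2CNF Deletion and Min UnCut, and in Section 3 we prove them. Section 4 treats the directed cut problems and is independent of Section 3. We regard semidefinite programs as solved exactly. All algorithms succeed with high probability after repetition.

## 2. APPROXIMATING MIN 2CNF DELETION AND MIN UNCUT

**Definition 2 (Min 2CNF Deletion).** *The input is a formula $\Phi$ on variables $1,\dots,n$. Each clause has two literals, possibly equal, and a nonnegative weight. We seek an assignment for which the violated clauses have the least total weight, denoted $OPT$.*

In Min UnCut, each constraint says that two variables are equal or that they differ. Such a constraint is a pair of clauses, exactly one of which fails when the constraint fails. We identify a Min UnCut instance with the resulting formula.

The literals are $\pm1,\dots,\pm n$. The variable of a literal $a$ is $|a|$, and $\pm A$ is the set of literals over a set $A$ of variables. Write each clause as $a\to b$. The *implication graph* $G$ has the arcs $(a,b)$ and $(-b,-a)$ for each clause. Thus every path from $a$ to $b$ has a *mirror* path from $-b$ to $-a$.

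A *core* is a strong component of $G$ that is closed under negation. A formula is satisfiable if and only if it has no core [5]. No path joins two different cores, since its mirror would lead back.

**Definition 3.** *Let $\Phi-Z$ consist of the clauses with no variable in $Z$. We call $Z$ a deletion set if $\Phi-Z$ is satisfiable, and let $k(\Phi)$ be the least size of a deletion set. Let $\kappa(\Phi)$ be the least $\kappa$ such that every set of the form $\pm W$ is halved in $G$ by at most $\kappa$ literals.*

If $Z$ is a deletion set, then $\pm Z$ halves every set $\pm W$. Therefore
$$\kappa(\Phi)\le\min\{\kappa(G),\,2k(\Phi)\}.$$
Also, $k(\Phi)$ is at most the number of clauses violated by any assignment.

**Theorem 2.1.** *Weighted Min 2CNF Deletion and Min UnCut have a randomized polynomial-time $O(\sqrt{\log(\kappa(\Phi)+2)})$-approximation algorithm.*

**Theorem 2.2.** *For every $B\ge2$, weighted Min 2CNF Deletion and Min UnCut have a randomized $O(\sqrt{\log B})$-approximation algorithm with running time $2^{k(\Phi)/B}\,\mathrm{poly}(|\Phi|)$. The constant in the ratio and the polynomial do not depend on $B$.*

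Neither algorithm needs to be given the parameter or a decomposition.

**Remark 2.3.** Given a graph, introduce heavy clauses $x_u\vee x_v$ for its edges, a heavy clause $z$, and unit-weight clauses $\bar z\vee\bar x_u$ for its vertices. The optimum is the size of a minimum vertex cover, and $\{z\}$ is a deletion set. So the problem is APX-hard even when $k(\Phi)=1$. A disjoint union of such formulas has $\kappa(\Phi)\le 2$, although $k(\Phi)$ can be arbitrarily large.

We use the relaxation of [1]. It has unit vectors $v_0,\dots,v_n$, and we put $v_{-i}=-v_i$. Let
$$\ell(a,b)=|v_a-v_b|^2,\qquad \pi(a)=2\langle v_0,v_a\rangle,\qquad d(a,b)=\ell(a,b)+\pi(a)-\pi(b).$$
The program is
$$\min\ \frac18\sum_{a\to b}w_{ab}\,d(a,b),$$
subject to the triangle inequalities for $\ell$ on $\{\pm v_0,\dots,\pm v_n\}$. These inequalities imply $d\ge0$. Setting $v_a=v_0$ for the true literals of an optimal assignment shows that the optimal value is at most $OPT$.

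Here is the plan. We cover a deletion set by clusters of small diameter, with each variable in at most $s$ clusters. Such a cover lets us round the relaxation at a loss of $O(\sqrt{\log(s+1)})$. For Theorem 2.1 we construct a cover with $s$ polynomial in $\kappa(\Phi)$. For Theorem 2.2 we condition the vector solution until it has a cover with $s\le B+1$.

## 3. TECHNICAL DETAILS

### 3.1 Definitions

Fix a feasible vector solution and a nonempty deletion set $Z$. The literals in $\pm Z$ are called *terminals*. Put $R=1/120$ and $M=R/4$.

Let $\mathrm{dist}(a,b)$ be the directed distance in $G$ with arc lengths $\ell$. Then
$$\mathrm{dist}(a,b)=\mathrm{dist}(-b,-a)\ge\ell(a,b).$$
Let $\rho$ be the largest pseudometric on $Z$, allowing infinite values, such that $\rho(|a|,|b|)\le\mathrm{dist}(a,b)$ for all terminals $a,b$. For $i,j\in\{0,\dots,n\}$ put
$$\bar\ell(i,j)=\min\{|v_i-v_j|^2,\ |v_i+v_j|^2\}.$$
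This is a pseudometric, and $\bar\ell\le\rho$ on $Z$.

**Definition 4.** *A real function $f$ on the vertices of $G$ is admissible if $f(a)-f(b)\le\ell(a,b)$ for every arc $(a,b)$. It is odd if $f(-a)=-f(a)$.*

**Definition 5.** *An $s$-cover is a family of clusters $C\subseteq Z$, each with a center $u_C\in\{v_0,\dots,v_n\}$, such that:*

1. *every variable of $C$ has a literal $a$ with $|v_a-u_C|^2\le1/2$;*
2. *every closed $\rho$-ball of radius $2R$ lies in a cluster;*
3. *every variable lies in at most $s$ clusters.*

We will use one elementary fact about a standard Gaussian vector $g$.

**Observation 3.1.** *Let $e$ be a unit vector and $\eta>0$. Suppose $Q(x+te)\ge Q(x)+\eta t$ for all $x$ and all $t\ge0$. Then $\Pr[|Q(g)|<\eta/2]\le0.4$.*

**Proof.** Fix the component of $g$ orthogonal to $e$. The event confines $\langle g,e\rangle$ to an interval of length at most $1$, and $1/\sqrt{2\pi}<0.4$. □

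### 3.2 Separation Algorithm

Put $\Delta=M/\sqrt{2\ln(8s)}$.

**Algorithm 1 (Separation).**

*Input: a vector solution, a deletion set $Z$, and an $s$-cover.*

*Output: a random odd admissible $f$ such that $\Pr[|f(a)|\ge\Delta/12]\ge1/6$ for every literal $a$.*

1. For each cluster $C$ create two *sites* $\sigma=\pm C$, with vectors $u_{\pm C}=\pm u_C$.
2. For a terminal $a$ with $|v_a-u_\sigma|^2\le1/2$, let $\psi_\sigma(a)$ be $\rho(|a|,Z\setminus C)-R$, truncated to $[0,R]$. For all other terminals let $\psi_\sigma(a)=0$. Call $\sigma$ *active* at $a$ if $\psi_\sigma(a)>0$.
3. Draw $g$, and let $\gamma_\sigma$ be $\Delta\langle g,u_\sigma\rangle$ truncated to $[-M,M]$. For terminals $a$ put
$$F(a)=\max_\sigma\,(\psi_\sigma(a)+\gamma_\sigma),\qquad h(a)=\tfrac12\big(F(a)-F(-a)\big).$$
4. For every literal $a$ put
$$f^+(a)=\min\Big\{M,\ \min_{z\in\pm Z}\big(h(z)+\mathrm{dist}(a,z)\big)\Big\},\qquad f^-(a)=-f^+(-a).$$
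5. Find a satisfying assignment of $\Phi-Z$. Let $f_2$ equal $f^+$ on its true literals and on the terminals, and $f^-$ on its false literals. Let $f_1=(f^++f^-)/2$.
6. Return $f_1$ or $f_2$, each with probability $1/2$.

**Analysis.** *Admissibility.* We first claim that $|\psi_\sigma(a)-\psi_\sigma(b)|\le\mathrm{dist}(a,b)$ for terminals $a,b$. We may assume that $\mathrm{dist}(a,b)<R$ and that $\sigma$ is active at one of them. Then both variables lie in $C$, and both vectors are within squared distance $1/2+R$ of $u_\sigma$.

Antipodal vectors have squared distance $4$. So property 1 forces both $v_a$ and $v_b$ to be within squared distance $1/2$ of $u_\sigma$. Both values of $\psi_\sigma$ are then given by the same $1$-Lipschitz function of $\rho$, which proves the claim.

By property 2, every terminal has a site with $\psi_\sigma=R$. Hence $F\in[R-M,R+M]$. An inactive site contributes at most $M<R-M$, so only active sites matter in the maximum.

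The claim, applied to a path and to its mirror, gives $h(a)-h(b)\le\mathrm{dist}(a,b)$. Also, $h$ is odd and $|h|\le M$. Since
$$f^-(a)=\max\Big\{-M,\ \max_{z\in\pm Z}\big(h(z)-\mathrm{dist}(z,a)\big)\Big\},$$
both $f^+$ and $f^-$ are admissible, both equal $h$ on terminals, and $f^-\le f^+$.

Thus $f_1$ and $f_2$ are odd, and $f_1$ is admissible. No arc goes from a true literal to a false one. So on each arc, either $f_2=f^-$ at the tail or $f_2=f^+$ at the head. Together with $f^-\le f_2\le f^+$, this shows that $f_2$ is admissible.

*Magnitude.* Fix a literal $a$. We show that
$$\Pr\big[\max\{|f^+(a)|,|f^-(a)|\}\ge\Delta/4\big]\ge1/3.\tag{1}$$
Let $T$ be the set of terminals $z$ with $\mathrm{dist}(a,z)<2M$. If $T$ is empty, then $f^+(a)=M$. If no terminal $z_0$ has $\mathrm{dist}(z_0,a)<2M$, then $f^-(a)=-M$. In either case (1) holds, since $M\ge\Delta$.

Otherwise fix such a $z_0$. Every $z\in T$ satisfies $\rho(|z_0|,|z|)<R$. So every site active at $z$ or $-z$ comes from a cluster containing $|z_0|$. There are at most $s$ such clusters. The probability that any of their values $\gamma_\sigma$ is truncated is at most
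$$2s\exp(-M^2/2\Delta^2)=1/4.$$

Define $\tilde h$ in the same way as $h$, but using only active sites and no truncation of $\gamma_\sigma$. Put
$$Q(g)=\min_{z\in T}\big(\tilde h(z)+\mathrm{dist}(a,z)\big).$$
When no truncation occurs, $f^+(a)=\min\{M,Q(g)\}$.

A site active at $z\in T$ has $|u_\sigma-v_a|^2\le1/2+2M<1$, so $\langle u_\sigma,v_a\rangle\ge1/2$. Likewise, a site active at $-z$ has $\langle u_\sigma,v_a\rangle\le-1/2$. Consequently
$$Q(g+tv_a)\ge Q(g)+\Delta t/2\qquad(t\ge0).$$
Observation 3.1 now proves (1), since $1-0.25-0.4>1/3$.

Finally, $\max\{|f^+|,|f^-|\}\le2|f_1|+|f_2|$. On the event in (1), one of $|f_1(a)|$ and $|f_2(a)|$ is therefore at least $\Delta/12$. □

### 3.3 Partitioning

We assign the variables by repeated random thresholds, as in [7].

**Algorithm 2 (Finding an Assignment).**

*Input: the input of Algorithm 1.*

*Output: an assignment violating each clause $a\to b$ with probability $O(d(a,b)/\Delta)$.*

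Repeat until all variables are assigned:

1. Draw $f$ from Algorithm 1. Let $\phi$ be $\pi$ or $\pi+f$, each with probability $1/2$.
2. Draw $\theta$ uniformly from $(0,\Delta/24)$.
3. Make every unassigned literal $a$ with $\phi(a)>\theta$ true.

**Analysis.** The function $\phi$ is odd, so step 3 is consistent. Every arc satisfies $\phi(a)-\phi(b)\le d(a,b)$.

If $|f(a)|\ge\Delta/12$, then one of $|\pi(a)|$ and $|\pi(a)+f(a)|$ is at least $\Delta/24$. Thus each round assigns a given unassigned variable with probability at least $1/12$.

Suppose that $a\to b$ ends up violated. Consider the first round that assigns at least one of its variables. In that round either $\phi(a)>\theta\ge\phi(b)$, or $\phi(a)\ge-\theta>\phi(b)$. In any given round this has probability at most $48\,d(a,b)/\Delta$. The expected number of rounds that begin with both variables unassigned is at most $12$, and the bound follows. □

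**Corollary 3.2.** *Given a vector solution, a deletion set and an $s$-cover, we can find in randomized polynomial time an assignment of cost $O(\sqrt{\log(s+1)})$ times the value of the solution.*

### 3.4 Covers from Small Separators

We need two tools. The first is proved in Section 4.

**Lemma 3.3.** *There are constants $c_0\in(0,1/3]$ and $C_0$, and a randomized polynomial-time algorithm, with the following property. Given a digraph $G$ and a vertex set $X$ with $|X|\ge2$, it finds $Y$ such that each strong component of $G-Y$ contains at most $(1-c_0)|X|$ vertices of $X$. If some $\kappa$ vertices halve $X$, then $|Y|\le C_0\kappa\sqrt{\log|X|}$ with high probability.*

**Theorem 3.4 (Conroy and Filtser [8, Theorem 5]).** *Let $H$ be a $K_r$-minor-free graph with edge lengths, and let $D>0$. In expected polynomial time one can find a family of vertex sets of diameter at most $D$ in the metric of $H$, such that every ball of radius $D/9$ lies in one of the sets and every vertex lies in $O(r^4)$ of them.*

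Fix a deletion set $Z$. For $A\subseteq Z$, let $\lambda(A)$ be the least number of literals that meet all paths from $\pm A$ to $\pm(Z\setminus A)$. Endpoints may be used. By Menger's theorem, $\lambda(A)$ is also the largest number of vertex-disjoint such paths. Taking mirrors gives $\lambda(A)=\lambda(Z\setminus A)$.

Split each literal $a$ into an arc $a^{in}\to a^{out}$ of capacity one, and give the original arcs infinite capacity. Then $\lambda(A)$ is the minimum out-capacity of a set that contains $(\pm A)^{in}$ and avoids $(\pm(Z\setminus A))^{out}$. Let $S_A$ be the inclusion-minimal minimizer.

The set $S_A\cap S_{A'}$ is feasible for $A\cap A'$, and $S_A\cup S_{A'}$ is feasible for $A\cup A'$. Since cut capacity is submodular,
$$\lambda(A\cap A')+\lambda(A\cup A')\le\lambda(A)+\lambda(A'),\qquad A\subseteq A'\ \Rightarrow\ S_A\subseteq S_{A'}.\tag{2}$$

The next algorithm splits $Z$ in the manner of Oum and Seymour [16]. Whenever a separator fails to give a split, we use it to shrink the deletion set.

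**Algorithm 3 (Decomposing a Deletion Set).**

*Input: an unsatisfiable formula $\Phi$ and an integer $q\ge1$.*

*Output: failure, or a deletion set $Z$ and a binary tree of subsets of $Z$. The root is $Z$, the leaves are singletons, the children of a node partition it, and every node $A$ has $\lambda(A)\le2q+1$.*

1. Let $Z$ be the set of all variables.
2. Start a new tree whose only node is $Z$.
3. While some leaf $A$ has $|A|\ge2$, do the following.
   - (a) If $\lambda(A)<2q$, split off one variable of $A$ and go on to the next leaf.
   - (b) Otherwise take $2q$ disjoint paths from $\pm A$ to $\pm(Z\setminus A)$. Choose a set $W$ of $q$ variables that occur at their last vertices.
   - (c) Apply Lemma 3.3 to $\pm W$. Let $Y$ be the set of variables of the returned literals. If $|Y|\ge c_0q/5$, fail.
   - (d) Let $K$ be the set of variables in the cores of $\Phi-Y$. If $Y\cup(Z\cap K)$ is smaller than $Z$, replace $Z$ by it and return to step 2.
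   - (e) Divide the cores into two groups, each containing at least $c_0q-|Y|$ variables of $W$. Let $P$ be the set of variables of $Z$ in the first group. Split $A$ into $A\cap P$ and $A\setminus P$.

**Analysis.** The root has $\lambda(Z)=0$. In step (a), the singleton has value at most $2$ and the rest has value at most $\lambda(A)+2\le2q+1$.

In step (d), the set $Y\cup(Z\cap K)$ is a deletion set. Indeed, a core surviving its deletion would lie inside a core of $\Phi-Y$. It would therefore avoid $Z$, which is impossible. There are at most $n$ restarts.

Suppose we reach step (e), and put $y=|Y|$. Since $Y\cap K=\emptyset$ and there was no restart, $|Z\setminus K|\le y$. So the cores contain $N\ge q-y$ variables of $W$ in total. Each core contains at most $(1-c_0)q$ of them.

If some core contains at least $N/3$ variables of $W$, take it alone as the first group. Otherwise add cores to the first group until it contains at least $N/3$. In both cases each group contains at least
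$$\min\{N/3,\ N-(1-c_0)q\}\ge c_0q-y$$
variables of $W$.

No path in the implication graph of $\Phi-Y$ joins two cores. Hence the literals over $Y\cup(Z\setminus K)$ separate $\pm P$ from $\pm(Z\setminus P)$, and $\lambda(P)\le4y$. On the other hand, the paths from step (b) that end in $\pm(W\setminus P)$ show that
$$\lambda(A\cup P)\ge|W\setminus P|\ge c_0q-y>4y\ge\lambda(P).$$
By (2), $\lambda(A\cap P)<\lambda(A)$. The same argument for $Z\setminus P$ gives $\lambda(A\setminus P)<\lambda(A)$. In particular, neither part equals $A$, so both are nonempty.

Thus the algorithm takes polynomial time and its output has the stated properties. By Lemma 3.3, with high probability it does not fail once $q$ exceeds a sufficiently large multiple of $(\kappa(\Phi)+2)^2$. □

**Lemma 3.5.** *Given the output of Algorithm 3 and any vector solution, an $O(q^4)$-cover of $Z$ can be found in expected polynomial time.*

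**Proof.** For each tree node $A$, let $X_A$ be the set of variables whose split arcs leave $S_A$. For a leaf $\{z\}$, add $z$ to this set. Then $|X_A|\le2q+2$.

Build an undirected graph $H$ with a separate vertex $(A,i)$ for each node $A$ and each $i\in X_A$. For every node, join all vertices belonging to that node and its children into a clique. Give the edge between $(A,i)$ and $(A',j)$ length $\bar\ell(i,j)$. These cliques form a tree decomposition, so $H$ has no $K_{6q+7}$ minor.

Identify $z\in Z$ with $(\{z\},z)$. We claim that on $Z$,
$$\bar\ell\le\mathrm{dist}_H\le3\rho.\tag{3}$$
The first inequality is the triangle inequality for $\bar\ell$. For the second, consider a path of length $L$ in $G$ from a literal of $y$ to a literal of $z\ne y$, where $y,z\in Z$.

Let $A_1\subset\dots\subset A_p$ be the tree nodes that contain $y$ but not $z$. In the split graph, the path starts in $S_{A_1}$ and ends outside $S_{A_p}$. By (2) these sets are nested, so the first exits from them occur in order along the path. Let the exits occur at variables $x_1,\dots,x_p$. Then
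$$y,\ (A_1,x_1),\ \dots,\ (A_p,x_p)$$
is a walk in $H$ of length at most $L$.

The mirror path similarly gives a walk of length at most $L$ from $z$ to a vertex $(A',x')$, where $A'$ is the sibling of $A_p$. Both $x_p$ and $x'$ occur on the original path. Hence the edge joining $(A_p,x_p)$ to $(A',x')$ has length at most $L$. So $\mathrm{dist}_H(y,z)\le3L$, and (3) follows from the maximality of $\rho$.

Apply Theorem 3.4 to $H$ with $D=1/2$, and intersect the resulting sets with $Z$. As the center of a nonempty cluster take the vector of any of its variables. The first inequality in (3) gives property 1 of Definition 5. The second gives property 2, because $6R<1/18$. Property 3 holds with $s=O(q^4)$. □

**Proof of Theorem 2.1.** Satisfiable formulas are solved directly. Otherwise run Algorithm 3 with $q=1,2,4,\dots$ until it succeeds. It always succeeds for $q>n$, and with high probability the final $q$ is $O((\kappa(\Phi)+2)^2)$. Apply Lemma 3.5 and Corollary 3.2 to an optimal vector solution. □

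### 3.5 Covers from Conditioning

We follow the conditioning idea of Manurangsi and Trevisan [13], but lift the relaxation only over a deletion set.

Put $m_z=\langle v_0,v_z\rangle$, and call $z\in Z$ *undecided* if $|m_z|<7/8$. A vector solution is *$B$-hollow* if each undecided $z$ has at most $B$ variables of $Z$ within $\bar\ell$-distance $4R$.

**Observation 3.6.** *A $B$-hollow solution has a $(B+1)$-cover.*

**Proof.** Take the cluster $\{y\in Z:\bar\ell(y,0)\le1/2\}$ with center $v_0$. For each undecided $z$, take the $\bar\ell$-ball of radius $2R$ around $z$ in $Z$, with center $v_z$.

Any other $z$ has $\bar\ell(z,0)\le1/4$, so its ball lies in the first cluster. Since $\bar\ell\le\rho$, property 2 holds. The undecided variables whose balls contain a given $y$ are all within $4R$ of one another, so there are at most $B$ of them. □

**Lemma 3.7.** *Given a deletion set $Z$ and $B\ge2$, a $B$-hollow solution of value at most $2\,OPT$ can be found in time $2^{O(|Z|\log B/B)}\mathrm{poly}(|\Phi|)$.*

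**Proof.** If $|Z|\le B$, every solution is hollow. Otherwise put $q=\lceil400|Z|/B\rceil$.

For every partial assignment $\alpha$ to at most $q$ variables of $Z$, introduce a matrix $X^\alpha$. We require it to be a nonnegative multiple $\mu_\alpha$ of the Gram matrix of a feasible solution in which $v_a=v_0$ for every literal $a$ made true by $\alpha$. We also require $\mu_\emptyset=1$ and
$$X^\alpha=X^{\alpha,\,z\text{ true}}+X^{\alpha,\,z\text{ false}}$$
whenever $|\alpha|<q$ and $z\in Z$ is unassigned. Minimize the value of $X^\emptyset$.

This is a semidefinite program with $2^{O(|Z|\log B/B)}$ blocks. Its optimum is at most $OPT$. To see this, use the Gram matrix of an optimal assignment for each $\alpha$ consistent with it, and zero for every other $\alpha$.

Consider the following random walk, starting at $\alpha=\emptyset$. While $X^\alpha/\mu_\alpha$ is not hollow and $|\alpha|<q$, choose an undecided $z$ witnessing this. Assign $z$ at random, with probabilities proportional to the two new values of $\mu$. The normalized Gram matrix is a martingale along this walk.

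Consider one step, and let $p=(1+m_z)/2$ be the probability that $z$ becomes true. Let $y$ be a terminal with $\ell(y,z)\le4R$. Write $m_y^+$ and $m_y^-$ for the two possible new values of $m_y$. Then
$$2p(1-p)(m_y^+-m_y^-)=\langle v_y,v_z\rangle-m_ym_z\ge1-2R-\tfrac78>\tfrac1{10}.$$
The expected increase of $m_y^2$ is $p(1-p)(m_y^+-m_y^-)^2$, which is therefore at least $1/100$. No other term of $\sum_{y\in Z}m_y^2$ decreases in expectation. So this sum grows by at least $B/100$ per step in expectation.

The sum lies in $[0,|Z|]$. Hence the expected number of steps is at most $100|Z|/B\le q/4$, and the walk takes $q$ steps with probability at most $1/4$. Its final value exceeds $2\,OPT$ with probability at most $1/2$.

Some block with $\mu_\alpha>0$ is therefore hollow and has normalized value at most $2\,OPT$. We find it by inspecting all blocks. □

**Proof of Theorem 2.2.** Given a deletion set $Z$, Lemma 3.7, Observation 3.6 and Corollary 3.2 yield an $O(\sqrt{\log B})$-approximation in time $2^{O(|Z|\log B/B)}\mathrm{poly}(|\Phi|)$. It remains to find a small $Z$. We use iterative compression [18].

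Let $k=k(\Phi)$, and let $\Phi_i$ consist of the clauses on the first $i$ variables. Define an unweighted formula $\Psi_i$ with a variable $t_a$ for each literal $a$ of these variables. It has a clause $t_a\vee t_b$ for each clause $a\vee b$ of $\Phi_i$, and a clause $\bar t_a\vee\bar t_{-a}$ for each of the $i$ variables. It has three properties.

- Its optimum is at most $k$. Make both $t_a$ and $t_{-a}$ true for the variables of a smallest deletion set, and follow a satisfying assignment elsewhere.
- A deletion set $Z$ for $\Phi_i$ gives the deletion set $\{t_a:a\in\pm Z\}$ for $\Psi_i$.
- An assignment violating $j$ clauses of $\Psi_i$ gives a deletion set of size at most $j$ for $\Phi_i$. Delete one underlying variable from each violated clause, and make a remaining literal $a$ true whenever $t_a$ is true.

Given a deletion set for $\Phi_{i-1}$, add the variable $i$ and apply the approximation algorithm to $\Psi_i$. This produces a deletion set for $\Phi_i$ of size $O(k\sqrt{\log B})$. After $n$ stages we have such a set for $\Phi$, and we apply the algorithm once more to $\Phi$ itself.

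The total time is $2^{O(k\log^{3/2}B/B)}\mathrm{poly}(|\Phi|)$. Running the whole procedure with $CB^2$ in place of $B$, for a large constant $C$, gives the stated bound. □

## 4. APPROXIMATING DIRECTED BALANCED SEPARATOR AND DIRECTED SPARSEST CUT

Now let $G=(V,E)$ be any $n$-vertex digraph with nonnegative arc weights.

**Definition 6.** *The cost of $S\subseteq V$ is the weight of the arcs leaving $S$. Its expansion is its cost divided by $\min\{|S|,|V\setminus S|\}$. The set $S$ is $c$-balanced on $W\subseteq V$ if both $W\cap S$ and $W\setminus S$ have at least $c|W|$ vertices. When $W=V$ we simply say $c$-balanced.*

**Theorem 4.1.** *Let $\kappa=\kappa(G)$. In randomized polynomial time one can find:*

1. *a set whose expansion is $O(\sqrt{\log(\kappa+2)})$ times the minimum;*
2. *for each fixed $c\in(0,1/2]$, a $c'$-balanced set whose cost is $O_c(\sqrt{\log(\kappa+2)})$ times the minimum cost of a $c$-balanced set, where $c'>0$ depends only on $c$.*

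The relaxations, again from [1], have vectors $v_a$ for $a\in V\cup\{0\}$ such that $\ell(a,b)=|v_a-v_b|^2$ satisfies the triangle inequalities. Put $\pi(a)=-\ell(0,a)$ and $d(a,b)=\ell(a,b)+\pi(a)-\pi(b)\ge0$. We minimize
$$\mathrm{vol}=\sum_{(a,b)\in E}w_{ab}\,d(a,b).$$

If $f$ is admissible and $\phi\in\{\pi,\pi+f\}$, then $\phi(a)-\phi(b)\le d(a,b)$ on every arc. Therefore
$$\int_{-\infty}^{\infty}\mathrm{cost}(\{\phi>\theta\})\,d\theta\le\mathrm{vol}.\tag{4}$$

**Lemma 4.2.** *Fix $\alpha\in(0,1]$. Suppose that the vectors of a nonempty set $W\subseteq V$ lie in a ball of radius $1$, and that at least $\alpha|W|^2$ ordered pairs in $W$ have $|v_a-v_b|\ge\alpha$. Suppose we are given $Z$ such that each strong component of $G-Z$ has at most $\alpha|W|/8$ vertices of $W$. Then we can find, in randomized polynomial time, a set that is $\Omega(\alpha^2)$-balanced on $W$ and has cost $O_\alpha(\sqrt{\log(|Z|+2)})\,\mathrm{vol}$.*

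**Proof.** Translate the center of the ball to the origin. Put $r=\alpha^2/16$ and $\beta=\alpha^2/128$. We first find an admissible $f$ that separates at least $\beta|W|^2$ ordered pairs of $W$ by $\eta=\Omega_\alpha(1/\sqrt{\log(|Z|+2)})$. Call $a\in W$ *far* if $\ell(a,Z)>r/2$.

*Case 1: at least $\alpha|W|/4$ vertices are far.* Order the strong components of $G-Z$ topologically. Some prefix and its complementary suffix each contain at least $\alpha|W|/16$ far vertices. Let $f(a)=-\min\{r,\ell(a,Z)\}$ on the prefix, $f(a)=\min\{r,\ell(a,Z)\}$ on the suffix, and $f=0$ on $Z$.

No arc goes from the suffix to the prefix, so $f$ is admissible. Far vertices on opposite sides are separated by at least $r$.

*Case 2: fewer vertices are far.* Let $Z'=\{z\in Z:|v_z|\le2\}$ and $\Delta'=r/(8\sqrt{2\ln(8|Z|)})$. Define
$$f(a)=\max_{z\in Z'}\Big(\Delta'\langle g,v_z\rangle+\max\{0,\,r-\ell(a,z)\}\Big).$$
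This function is $1$-Lipschitz with respect to $\ell$, hence admissible. With probability at least $3/4$, all the Gaussian terms have absolute value below $r/4$. In that event, for each $a\in W$ that is not far, $f(a)$ equals the maximum $\tilde f(a)$ taken only over those $z$ with $\ell(a,z)<r$.

At least $\alpha|W|^2/2$ ordered pairs $a,b$ have $|v_a-v_b|\ge\alpha$ and no far member. Fix such a pair. Every vector in the maximum for $\tilde f(a)$ is within $\alpha/4$ of $v_a$, and similarly for $b$. So $\tilde f(a)-\tilde f(b)$ increases at rate at least $\Delta'\alpha/2$ as $g$ moves in the direction of $v_a-v_b$.

By Observation 3.1, $|f(a)-f(b)|\ge\Delta'\alpha/4$ with probability at least $1/3$. The expected number of separated pairs is at least $\alpha|W|^2/6$, so repetition finds the desired $f$.

In both cases, one of the functions $\phi\in\{\pi,\pi+f\}$ separates at least $\beta|W|^2/2$ pairs by $\eta/2$. Let $\theta_1$ and $\theta_2$ be its $\lceil\beta|W|/10\rceil$-th smallest and largest values on $W$. Fewer than $0.4\beta|W|^2$ ordered pairs have a member with value outside $[\theta_1,\theta_2]$. Hence $\theta_2-\theta_1\ge\eta/2$.

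Every threshold strictly between $\theta_1$ and $\theta_2$ gives a set that is $\beta/10$-balanced on $W$. By (4), one of these sets costs at most $2\,\mathrm{vol}/\eta$. □

To relax the problem of finding a cheapest set that is $c$-balanced on $W$, require all vectors to be unit vectors and add the constraint
$$\sum_{a,b\in W}\ell(a,b)\ge4c|W|^2.\tag{5}$$
Assigning $v_0$ to an optimal set and $-v_0$ to its complement shows that $\mathrm{vol}$ is at most $8$ times the optimum. Since $\ell\le4$, constraint (5) forces a $c/2$ fraction of the pairs to have $\ell\ge2c$. So the vectors meet the hypothesis of Lemma 4.2 with $\alpha=c/2$.

**Proof of Lemma 3.3.** (A guarantee of this type also appears in [3].) Split every vertex $a$ into an arc $a^{in}\to a^{out}$, give all arcs weight one, and put $W=X^{in}$.

Suppose that $\kappa$ vertices halve $X$. After their split arcs are deleted, every strong component contains at most half of $W$. A suitable suffix of a topological order is then $1/4$-balanced on $W$, and its cost is at most $\kappa$.

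Solve the relaxation (5) with $c=1/4$, and apply Lemma 4.2 with $Z=W$. We get a set that is $c_0$-balanced on $W$, for an absolute constant $c_0\le1/3$, and has cost $O(\kappa\sqrt{\log|X|})$.

For each arc leaving this set, put the original vertex of one endpoint into $Y$. The in-copies of a strong component of $G-Y$ all lie on one side of the cut, which proves the lemma. □

The next lemma uses the argument of Johnson, Robertson, Seymour and Thomas [10] to remove the dependence on $|X|$.

**Lemma 4.3.** *For fixed $\epsilon>0$ and any $W\subseteq V$, one can find in randomized polynomial time a set $Z$ of size $O_\epsilon((\kappa(G)+2)^2)$ such that each strong component of $G-Z$ has at most $\epsilon|W|$ vertices of $W$.*

**Proof.** It suffices to halve $W$. We then repeat on $W\cap K$ for the strong components $K$ that are still too heavy, which takes $O_\epsilon(1)$ repetitions.

Let $q$ be a sufficiently large multiple of $(\kappa(G)+2)^2$, found by doubling. For sets of size $q$, Lemma 3.3 then returns $|Y|<c_0q$.

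Maintain a set $X$ with $|X|<q$, initially empty. Stop if $X$ halves $W$. Otherwise let $C$ be the strong component of $G-X$ that contains the majority of $W$. If $|X\cup C|\le q$, return $X\cup C$.

Otherwise add vertices of $C$ to $X$ until $|X|=q$, and apply Lemma 3.3 to get $Y$. If $X\cup Y$ halves $W$, return it. If not, the majority component $C'$ of $G-(X\cup Y)$ is a proper subset of $C$. Let $K$ be the strong component of $G-Y$ containing $C'$, and replace $X$ by
$$X'=Y\cup(X\cap K).$$
Then $|X'|<q$. The strong component of $G-X'$ containing $C'$ lies in $K$ and avoids $X$, so it equals $C'$. The majority component shrinks in every round, so there are at most $n$ rounds. □

**Proof of Theorem 4.1.** For part 2, solve the relaxation (5) with $W=V$ and apply Lemmas 4.3 and 4.2.

For part 1, drop the unit-length constraints and require the average of $\ell$ over all ordered pairs of $V$ to be $1$. Let $\alpha^*$ be the minimum expansion. A suitably scaled two-point solution gives $\mathrm{vol}\le2n\alpha^*$. As in [1, 4], we distinguish two cases.

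Suppose first that some $\ell$-ball $K$ of radius $1/8$, centered at a vertex, contains at least $n/4$ vertices. Let $f(a)=\ell(a,K)$, which is admissible. The triangle inequality shows that the average of $f$ is at least $3/8$. So the average of $|f(a)-f(b)|$ over ordered pairs is at least $3/32$.

For some $\phi\in\{\pi,\pi+f\}$, the average of $|\phi(a)-\phi(b)|$ is then at least $3/64$. The sets $S_\theta=\{\phi>\theta\}$ therefore satisfy
$$\int|S_\theta|\,|V\setminus S_\theta|\,d\theta=\Omega(n^2).$$
Comparing this with (4), one of them has expansion $O(\mathrm{vol}/n)=O(\alpha^*)$.

Otherwise, choose a vertex whose average $\ell$-distance to $V$ is at most $1$. The $\ell$-ball $W$ of radius $2$ around it has at least $n/2$ vertices. Each vertex of $W$ is at $\ell$-distance more than $1/8$ from at least half of $W$. After the vectors are scaled by $1/\sqrt2$, they meet the hypothesis of Lemma 4.2 with $\alpha=1/4$.

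Lemmas 4.3 and 4.2 now give a set with $\Omega(n)$ vertices on each side and cost $O(\sqrt{\log(\kappa+2)})\,\mathrm{vol}$. Its expansion is $O(\sqrt{\log(\kappa+2)})\,\alpha^*$. □
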